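\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Accurate Computation of Log-Rank $p$-values by Merging Sorted Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genome-wide survival studies need very small $p$-values of the log-rank test for groups of very unequal size, where the normal approximation is unreliable. Vandin, Papoutsaki, Raphael and Upfal proved that the exact permutational $p$-value for a group of $n_1$ out of $n$ patients can be approximated from above, within a factor $1+\varepsilon$, in $O(\varepsilon^{-1}n^2n_1^2\log n)$ operations. We give a simpler proof of this theorem, with the same guarantee and the same running time. The earlier proof, like the related proofs for counting knapsack solutions, rounds a cumulative distribution function to a grid and tracks its breakpoints. Our dynamic program stores no counts or probabilities. It merges sorted lists, keeps the first $K$ entries, and passes on every second one of the rest, a rule borrowed from quantile sketches. Its accuracy follows from one parity inequality.
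\end{abstract}

\section*{Introduction}

Cancer sequencing studies test thousands of genes for an association between mutation and survival, usually with the log-rank test~\cite{Mantel,Peto}. Most genes are mutated in few patients, and correcting for the number of tests makes only very small $p$-values relevant. One therefore needs the far tail of the exact null distribution, with small \emph{relative} error. The estimate should also never fall below the true $p$-value, so that the test remains valid.

Vandin, Papoutsaki, Raphael and Upfal~\cite{VPRU} met both requirements with their algorithm ExaLT. Their main theorem gives a deterministic and conservative fully polynomial time approximation scheme (FPTAS) for the $p$-value under the permutational distribution. Most of the proof is concerned with compressing a step function that may have exponentially many steps. Compression is also the main task in the approximation schemes for counting knapsack solutions~\cite{GKM,SVV,RT,Halman,GMW}, which can be adapted to this problem.

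We prove the theorem with an algorithm that never builds such a function. It fills in Pascal's triangle by binary addition with carries, except that each ``digit'' is a short sorted list of subset sums. The rule for carrying comes from the literature on streaming quantiles~\cite{MP,MRL,ACHPWY,CKLTV}. The proof below is complete and uses no result from these papers.

\section*{Materials and Methods}

\subsection*{Background: The Permutational Log-Rank Test}

Order the $n\ge2$ patients by their observed times. Put $c_i=0$ if the time of patient $i$ is censored, and $c_i=1$ if it is not. Let $\mathbf{x}\in\{0,1\}^n$ indicate a group of $n_1\ge1$ patients. As in~\cite{VPRU}, the log-rank statistic is
\[
V(\mathbf{x})=\sum_{j=1}^n c_j\left(x_j-\frac{n_1-\sum_{i<j}x_i}{n-j+1}\right).
\]
Under the permutational null distribution, $\mathbf{c}$ is fixed and $\mathbf{x}$ is uniform among the $\binom{n}{n_1}$ vectors with $n_1$ ones. Given $v$, we want $p=\Pr(|V(\mathbf{x})|\ge|v|)$.

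Substituting $n_1-\sum_{i<j}x_i=\sum_{i\ge j}x_i$ and exchanging the sums gives the classical score form of the statistic~\cite{Peto}:
\begin{equation}\label{eq:scores}
V(\mathbf{x})=\sum_{i=1}^n a_ix_i,\qquad\text{where}\quad a_i=c_i-\sum_{j\le i}\frac{c_j}{n-j+1}.
\end{equation}

\subsection*{Earlier Approaches to Estimating the $p$-value}

By~\eqref{eq:scores}, each tail of $V$ counts the knapsack solutions of a prescribed cardinality. The first deterministic approximation schemes for counting knapsack solutions are due to Gopalan, Klivans and Meka~\cite{GKM} and to \v{S}tefankovi\v{c}, Vempala and Vigoda~\cite{SVV}. Corollary~1.7 of~\cite{GKM} already covers a prescribed cardinality, with a larger running time than that of ExaLT.

The simplest earlier arguments that we know are those of Rizzi and Tomescu~\cite[Section~4]{RT} and of Gawrychowski, Markin and Weimann~\cite[Sections~2--3]{GMW}, the latter a simplification of work of Halman~\cite{Halman}. The first rounds cumulative counts to floating-point numbers. The second cuts them at geometrically growing thresholds, as ExaLT does with probabilities. Faster deterministic knapsack algorithms~\cite{GMW,JPS} add divide-and-conquer and further ideas on top of this kind of compression.

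Our compression has a different origin. Replacing a sorted list by every second entry, with doubled weight, goes back to Munro and Paterson~\cite{MP} and to Manku, Rajagopalan and Lindsay~\cite{MRL}. Agarwal et al.~\cite{ACHPWY} merge such summaries level by level, in the manner of binary addition. Cormode et al.~\cite{CKLTV} obtain relative error by exempting the smallest entries of each level from halving, and they record the parity observation that we use. We take a deterministic form of their most basic rule. They set that rule aside because it needs too much space on a long stream. It suffices here because the exponentially many subset sums are produced by only $n$ rounds of merging. Our contribution is to use the rule in the counting recurrence and to analyze it there.

\subsection*{The Algorithm}

\paragraph{Exact computation.}
For $0\le t\le n$ and $0\le r\le n_1$, let $N(t,r,z)$ be the number of $r$-element sets $S\subseteq\{1,\dots,t\}$ with $\sum_{i\in S}a_i\le z$, and put $N(t,-1,z)=0$. For $t\ge1$, separating the sets according to whether they contain $t$ gives
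\begin{equation}\label{eq:exact}
N(t,r,z)=N(t-1,r,z)+N(t-1,r-1,z-a_t).
\end{equation}
Let $Z$ be the sum of the two values of $N(n,n_1,-|v|)$ obtained from the scores $a_1,\dots,a_n$ and from the scores $-a_1,\dots,-a_n$. These values count the two tails of $V$. The tails are disjoint if $v\ne0$ and cover all outcomes if $v=0$, so in either case
\begin{equation}\label{eq:p}
p=\min\left\{1,\ Z\Big/\binom{n}{n_1}\right\}.
\end{equation}

\paragraph{Approximate computation.}
Let $0<\varepsilon\le1$ (a larger $\varepsilon$ can be replaced by $1$), and put $K=\lceil 2n/\varepsilon\rceil$. For each pair $(t,r)$ we build sorted lists $L_0(t,r),L_1(t,r),\dots$ of at most $K$ numbers each, with repetitions allowed. Informally, an entry at level $h$ stands for $2^h$ sets.

The list $L_0(0,0)$ has the single entry $0$. All other lists with $t=0$, and all lists with $r=-1$, are empty. For $t=1,\dots,n$ and $r=0,\dots,n_1$, start with an empty \emph{carry} list $C_0$ and do the following for $h=0,1,2,\dots$:
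\begin{enumerate}
\item Merge $L_h(t-1,r)$, $\;a_t+L_h(t-1,r-1)$ and $C_h$ into one sorted list $M_h$. Here $a_t+L$ means that $a_t$ is added to every entry of $L$.
\item Let $L_h(t,r)$ be the first $K$ entries of $M_h$, or all of them if there are fewer.
\item Let $C_{h+1}$ be the entries of $M_h$ in positions $K+2,\,K+4,\,K+6,\dots$.
\end{enumerate}
By induction on $h$, the list $C_h$ has at most $K$ entries and $M_h$ has at most $3K$. Hence the first level above those occupied by the two inputs absorbs the whole carry. The loop stops there, and all higher lists are empty.

Write $\#_zL$ for the number of entries of $L$ that are at most $z$. Our estimate of $N(t,r,z)$ is
\[
\tilde N(t,r,z)=\sum_{h\ge0}2^h\,\#_zL_h(t,r).
\]
The algorithm evaluates it only at the end. It runs once with the scores $a_i$ and once with the scores $-a_i$, lets $\tilde Z$ be the sum of the two values of $\tilde N(n,n_1,-|v|)$, and returns
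\[
\tilde p=\min\left\{1,\ (1+\varepsilon)\tilde Z\Big/\binom{n}{n_1}\right\}.
\]

\section*{Results}

\subsection*{Accuracy of the Estimate}

Fix $t\ge1$, $r$ and $z$, and let $m=\#_zM_h$. Since $M_h$ is sorted, the entries counted by $m$ are its first $m$ entries. If $m\le K$, all of them go to $L_h(t,r)$. If $m>K$, then $K$ of them go to $L_h(t,r)$ and $\lfloor(m-K)/2\rfloor$ go to $C_{h+1}$. Thus, counting carried entries twice, we lose at most one entry, and we lose it only when $\#_zL_h(t,r)=K$:
\begin{equation}\label{eq:parity}
0\ \le\ \#_zM_h-\#_zL_h(t,r)-2\,\#_zC_{h+1}\ \le\ \frac1K\,\#_zL_h(t,r).
\end{equation}
By step~1,
\[
\#_zM_h=\#_zL_h(t-1,r)+\#_{z-a_t}L_h(t-1,r-1)+\#_zC_h.
\]
Substitute this in~\eqref{eq:parity}, multiply by $2^h$, and sum over $h$. The carry terms telescope to zero, because the first and last carries are empty. What remains is
\[
\tilde N(t,r,z)\ \le\ \tilde N(t-1,r,z)+\tilde N(t-1,r-1,z-a_t)\ \le\ \left(1+\frac1K\right)\tilde N(t,r,z).
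\]
This is the recurrence~\eqref{eq:exact} up to a factor $1+1/K$. Since $\tilde N=N$ when $t=0$ or $r=-1$, induction on $t$ gives, for all $r$ and $z$,
\begin{equation}\label{eq:sandwich}
\tilde N(t,r,z)\ \le\ N(t,r,z)\ \le\ \left(1+\frac1K\right)^t\tilde N(t,r,z).
\end{equation}

\subsection*{FPTAS for the Permutational $p$-value}

We can now recover the main theorem of~\cite{VPRU}.

\begin{theorem}
Given $n$, $n_1$, $\mathbf{c}$, and rational numbers $v$ and $0<\varepsilon\le1$, the deterministic algorithm described above returns $\tilde p$ with
\[
\Pr(|V(\mathbf{x})|\ge|v|)\ \le\ \tilde p\ \le\ (1+\varepsilon)\Pr(|V(\mathbf{x})|\ge|v|).
\]
It uses $O(\varepsilon^{-1}n^2n_1^2\log n)$ arithmetic operations and comparisons, and its bit complexity is polynomial in the input length and $\varepsilon^{-1}$.
\end{theorem}

\begin{proof}
We begin with the accuracy. Since $(1+1/K)^n\le e^{\varepsilon/2}\le1+\varepsilon$, applying~\eqref{eq:sandwich} to both runs gives $Z\le(1+\varepsilon)\tilde Z\le(1+\varepsilon)Z$. By~\eqref{eq:p}, $p\le\tilde p\le(1+\varepsilon)p$.

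For the running time, suppose that $L_h(t,r)$ is nonempty. Taking $z$ large in~\eqref{eq:sandwich} gives $2^h\le\binom tr\le n^{n_1}$. So each of the $n(n_1+1)$ pairs $(t,r)$ needs $O(n_1\log n)$ levels. A level costs $O(K)=O(n/\varepsilon)$ operations, since it merges three sorted lists of length at most $K$. The product is the stated bound, which also covers computing the scores and $\tilde p$.

Finally, every list entry is a sum of at most $n$ scores, and each score is an integer multiple of $1/n!$ of absolute value at most $n$. After scaling by $n!$, all entries are therefore integers of $O(n\log n)$ bits. The count $\tilde Z\le2^{n+1}$ has $O(n)$ bits. Hence every operation can be done exactly in polynomial time.
\end{proof}

\section*{Discussion}

Our proof shares with the earlier ones an exact recurrence and an induction over $n$ small losses. The saving is in the compression step. The proofs in~\cite{VPRU,RT,GMW} choose a grid of numerical values, represent a rounded cumulative function by its breakpoints, and bound the rounding error. They must then show how to compute the new breakpoints from the old ones, and why the result is also correct between breakpoints. This is the work done by Lemmas~2 and~3 of~\cite{RT}, and by the sparsification procedure and Lemma~2 of~\cite{GMW}. Here steps 1--3 are the entire implementation, the lists are short by definition, and~\eqref{eq:parity} holds at every real threshold by inspection. The only new bookkeeping is the level index $h$, which one telescoping sum removes. The running time matches that of ExaLT, and we make no claim about speed in practice.

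The inequality~\eqref{eq:sandwich} uses nothing about the scores. It therefore applies to any two-sample statistic of the form $\sum_i a_ix_i$, including weighted log-rank statistics whose weights do not depend on the group labels. Moreover, the scores in~\eqref{eq:scores} depend on neither $n_1$ nor $v$, and~\eqref{eq:sandwich} holds for all $r\le n_1$ and all $z$ at once. In a genome-wide study, one pair of runs thus serves every gene that is mutated in at most $n_1$ patients of the cohort.

\end{document}
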